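# Sharp Escape Times for the Langevin Algorithm in High Dimension: Beyond the Eyring–Kramers Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the Langevin algorithm stays near a local minimum of a high-dimensional non-convex objective. The objective is any smooth, dissipative, strongly Morse function on $\mathbb R^d$. The inverse temperature need only satisfy $\beta\ge Cd$, the regime of the empirical metastability theorem of Tzen, Liang and Raginsky. We show that the escape time is asymptotically exponential, and we identify its rate up to a relative error $O(\beta^{-1/2}\log^{3/2}\beta)$, uniformly in the dimension and in the objective. This holds for the diffusion, and for the algorithm with a polynomially small step size.

The rate is not the one predicted by the Eyring–Kramers law, which can be wrong by a factor $e^{cd}$ in this regime. Energies must be replaced by free energies, and the unstable Hessian eigenvalue by the root of a Grote–Hynes memory equation. The classical law holds throughout our class exactly when $\beta\gg d^3$, or $\beta\gg d^2$ with one more derivative. The memory correction can be dropped exactly when $\beta\gg d$.

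## 1 Introduction and informal summary of results

Let $F:\mathbb R^d\to\mathbb R$ be a non-convex objective, such as an empirical risk $F_{\mathbf Z}(w)=\frac1n\sum_i f(w,Z_i)$. The Langevin algorithm with step size $\eta$ and inverse temperature $\beta$ is
$$W^{(k+1)}=W^{(k)}-\eta\nabla F(W^{(k)})+\sqrt{2\eta/\beta}\,\xi^{(k)},\tag{1.1}$$
where the $\xi^{(k)}$ are independent standard Gaussian vectors. It discretizes the diffusion
$$dW_t=-\nabla F(W_t)\,dt+\sqrt{2/\beta}\,dB_t.\tag{1.2}$$

Tzen, Liang and Raginsky (2018) proved that a trajectory which settles near a local minimum $\bar w$ is trapped there. The diffusion stays for time $T$ once $\beta\gtrsim d+\log T$, and a similar statement holds for the algorithm when $\eta\ll 1/T$. Gao, Gürbüzbalaban and Zhu (2020) extended these estimates to non-reversible dynamics. These results are lower bounds, and they leave open how long the trajectory actually stays.

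Tzen et al. point to the Eyring–Kramers law. It predicts the escape rate
$$\Lambda_{\rm EK}=\sum_{s}\frac{\kappa_s}{2\pi}\sqrt{\frac{\det\nabla^2F(\bar w)}{|\det\nabla^2F(s)|}}\;e^{-\beta(F(s)-F(\bar w))},\tag{1.3}$$
where $s$ runs over the saddles leading out of the well and $-\kappa_s$ is the negative eigenvalue of $\nabla^2F(s)$.

The general proofs of (1.3), however, fix $F$ and let $\beta\to\infty$ (Bovier et al., 2004; Helffer et al., 2004). So do its extensions to degenerate landscapes (Avelin et al., 2023; Wang and Zhu, 2026). Dimension-uniform versions are known for stochastic PDEs and related systems (Barret et al., 2010; Berglund and Gentz, 2013; Berglund et al., 2017; Brooks and Di Gesù, 2021, 2026). There the high modes are increasingly stiff, and a determinant formula survives.

In learning problems all $d$ directions may be equally soft. The natural choice is then $\beta\asymp d$, because the noise raises the risk by about $d/\beta$. Thermal fluctuations have norm $\sqrt{d/\beta}\asymp1$, so the quadratic approximation behind (1.3) is unavailable.

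We prove that for every strongly Morse objective and all $\beta\ge Cd$, the escape time is asymptotically exponential with rate
$$\Lambda=\sum_s\frac{\lambda_s}{\omega_s}\,\frac{Z_s}{\sqrt{2\pi\beta}\,Z_{\bar w}},\qquad\text{where}\quad \lambda_s\Big(1+\int_0^\infty e^{-\lambda_st}K_s(t)\,dt\Big)=\omega_s^2 .\tag{1.4}$$
Here $Z_{\bar w}$ and $Z_s$ are the partition functions of the well and of a dividing hyperplane near $s$. The number $\omega_s^2$ is the curvature of the free-energy barrier, and $K_s$ is the autocorrelation of the force normal to the hyperplane. No product, mean-field or symmetry structure is assumed, and the sum may have exponentially many terms.

We also find exactly when simpler formulas suffice.

| Formula for the rate | Accurate to $1+o(1)$ over the whole class |
|---|---|
| (1.3), Lipschitz Hessian | if and only if $\beta\gg d^3$ |
| (1.3), Lipschitz third derivative | if and only if $\beta\gg d^2$ |
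| (1.4) with $K_s$ omitted | if and only if $\beta\gg d$ |
| (1.4) | whenever $\beta\ge Cd$ and $\beta\to\infty$ |

The equation for $\lambda_s$ is the overdamped form of the equation of Grote and Hynes (1980). They obtained it from a linear generalized Langevin model of the barrier. For a bath of harmonic oscillators it amounts to diagonalizing a Hessian (Pollak, 1986). We show that high dimension makes it asymptotically exact for general anharmonic landscapes.

### 1.1 Method of analysis: an overview

As in Bovier et al. (2004) and Lee and Seo (2022), we approximate the probability of returning to the well by a Gaussian error function of a reaction coordinate. The usual coordinate is the position $x$ along the unstable eigenvector. When $\beta\asymp d$, this choice leaves an error as large as the answer.

We use instead the nonlinear coordinate $x-h(y)$, where $h$ solves a resolvent equation for the transverse variables $y$. The gradient of $h$ is Lipschitz with a dimension-free constant. Concentration of measure then makes $x-h(y)$ an approximate eigenfunction of the generator, provided that the resolvent parameter solves the Grote–Hynes equation. We evaluate the resulting flux by a Stein-kernel argument in the spirit of Chatterjee (2009).

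The global part avoids Harnack inequalities, whose constants depend on $d$. It rests on a dimension-free recurrence estimate, which adapts the two-trajectory argument of Jin et al. (2017). We compute the escape probability over a polynomial time window, and a rank-one approximation of the killed kernel extends it to all times. Girsanov's theorem, used as in Dalalyan (2017) and Raginsky et al. (2017), is therefore needed only over a polynomial horizon.

### 1.2 Notation

Norms are Euclidean or operator norms, and $\mathsf B(v,r)$ is a closed ball. We write $\pi(f)=\int f\,d\pi$ and
$$\mathcal L=-\nabla F\cdot\nabla+\beta^{-1}\Delta,\qquad \mu(dw)=e^{-\beta F(w)}dw,\qquad \delta_\beta=\beta^{-1/2}\log^{3/2}\beta .$$
A *saddle* is a critical point with exactly one negative Hessian eigenvalue.

Constants $C_0$ depend only on the parameters $m,M,L$ below. Constants $c,C$ and those in $O(\cdot)$ may also depend on $b,\varepsilon_0,r,\rho$. They may change from line to line, and they never depend on $d$, $\beta$, $\eta$, or otherwise on $F$.

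## 2 Main Results

Let $d\ge2$. We assume the following.

**(A.1)** $F$ is $C^2$, $\|\nabla^2F\|\le M$, and $\nabla^2F$ is $L$-Lipschitz.

**(A.2)** $F$ is dissipative: $\langle w,\nabla F(w)\rangle\ge m\|w\|^2-b$.

**(A.3)** $F$ is strongly Morse: if $\|\nabla F(w)\|\le\varepsilon_0$, then every eigenvalue of $\nabla^2F(w)$ has modulus at least $m$.

These are the properties of the empirical risk used by Tzen et al. (2018). In their setting, (A.3) holds with high probability when the population risk is strongly Morse and $n/\log n\gtrsim d$ (Mei et al., 2018). On that event our theorems apply to all local minima of $F_{\mathbf Z}$ at once.

### 2.1 The escape law

**Local models.** Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. Fix a radius $r>0$, sufficiently small in terms of $m,M,L$. For a critical point $v$, let $Q_v$ be the second-order Taylor polynomial of $F$ at $v$, and set
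$$R_v(w)=\chi(\|w-v\|/r)\,(F-Q_v)(w),\qquad F_v=Q_v+R_v .$$
Then $F_v=F$ on $\mathsf B(v,r)$. By Taylor's theorem and the product rule,
$$\|\nabla R_v\|\le C_0r^2,\qquad \|\nabla^2R_v\|\le C_0r\le m/4,\qquad \mathrm{Lip}(\nabla^2R_v)\le C_0.\tag{2.1}$$
For a local minimum $v$, put $Z_v=\int e^{-\beta F_v}dw$.

**Saddle quantities.** At a saddle $s$, write $w=s+xe+y$, where $e$ is a unit unstable eigenvector and $y\perp e$. The free energy is
$$A_s(x)=-\beta^{-1}\log\int e^{-\beta F_s(x,y)}dy .$$
With moments taken in $y$ under the density proportional to $e^{-\beta F_s(x,\cdot)}$,
$$A_s''=\mathbf E[\partial_x^2F_s]-\beta\,\mathrm{Var}(\partial_xF_s)\le-m/2.\tag{2.2}$$
Let $x_s$ be the maximizer of $A_s$, and put $Z_s=e^{-\beta A_s(x_s)}$ and $\omega_s=\sqrt{-A_s''(x_s)}$.

Let $Y_t$ be the stationary Langevin diffusion for $F_s(x_s,\cdot)$ at inverse temperature $\beta$, with invariant law $\nu_s$. The function $g=\partial_xF_s(x_s,\cdot)$ has $\nu_s$-mean $A_s'(x_s)=0$. Define
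$$K_s(t)=\beta\,\mathbf E[g(Y_0)g(Y_t)],\qquad \hat K_s(\lambda)=\int_0^\infty e^{-\lambda t}K_s(t)\,dt .$$
By the spectral theorem, $K_s$ is a nonnegative mixture of decaying exponentials. Hence $\lambda(1+\hat K_s(\lambda))=\omega_s^2$ has a unique positive root $\lambda_s$.

**Gates.** Let $\bar w$ be a local minimum, and suppose that it is not the only one. Let $F^*$ be the infimum of $\max F$ over paths from $\bar w$ to another local minimum. Let $U$ be the component of $\{F<F^*\}$ containing $\bar w$.

A saddle is a *gate* if exactly one of the two trajectories of $\dot w=-\nabla F(w)$ that leave it enters $U$. Write $\mathcal S$ for the set of gates; we show below that it is nonempty. The sums in (1.3) and (1.4) run over $\mathcal S$. Thus
$$\Lambda=\frac1{Z_{\bar w}}\sum_{s\in\mathcal S}J_s,\qquad J_s=\frac{\lambda_s}{\omega_s}\frac{Z_s}{\sqrt{2\pi\beta}} .$$

Fix $0<\rho\le r^{3/2}$. Let $\mathsf T$ be the union of the balls $\mathsf B(v,\rho)$ over all local minima $v\ne\bar w$. The *escape time* is $\tau=\inf\{t:W_t\in\mathsf T\}$ for the diffusion, and $\tau=\inf\{k\eta:W^{(k)}\in\mathsf T\}$ for the algorithm.

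**Theorem 1.** *Assume (A.1)–(A.3). There is a constant $C$, depending only on $m,M,L,b,\varepsilon_0,r,\rho$, such that the following holds whenever $\beta\ge Cd$. For the diffusion (1.2), and for the algorithm (1.1) with any $\eta\le\beta^{-6}$, started at any $w\in\mathsf B(\bar w,\rho)$,*
$$\big|\Lambda\,\mathbf E^w\tau-1\big|+\sup_{t\ge0}\big|\mathbf P^w[\tau>t]-e^{-\Lambda t}\big|\le C\,\frac{\log^{3/2}\beta}{\sqrt\beta}.$$

**Remark.** Proposition 5 below shows that, from any bounded initialization, the diffusion reaches the $\rho$-neighborhood of some local minimum in expected time $O(\log\beta)$. Theorem 1 applies from then on.

The theorem also shows that $\Lambda$ depends on $r$ and $\chi$ only within the stated error. The order $\beta\gtrsim d$ is the natural limit: for $\beta\ll d$, the thermal fluctuations are larger than the ball containing all critical points. We have not optimized $C$ or the exponent $6$.

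### 2.2 The range of validity of the classical formulas

Let $\Lambda_{\rm free}$ be obtained from $\Lambda$ by replacing each $\lambda_s$ with $\omega_s^2$. This is Kramers' one-dimensional formula applied to the exact free energies.

**Theorem 2.** *Assume (A.1)–(A.3) and $\beta\ge Cd$. Then:*

1. *$0\le\log(\Lambda_{\rm free}/\Lambda)\le Cd/\beta$.*
2. *$|\log(\Lambda_{\rm EK}/\Lambda)|\le C\sqrt{d^3/\beta}$.*
3. *If $\nabla^3F$ is $L'$-Lipschitz, then $|\log(\Lambda_{\rm EK}/\Lambda)|\le Cd^2/\beta$, with $C$ depending also on $L'$.*

*Each upper bound is attained up to a constant factor, for all large $d$ and all $\beta\ge Cd$, by objectives that satisfy its hypotheses with absolute constants.*

The scale $d^2/\beta$ is known to govern Laplace's approximation of a single integral; see Katsevich (2024).

## 3 Proof of Theorem 1

Throughout, $\beta/d$ is at least a sufficiently large constant, and $a=r^{3/2}$.

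### 3.1 Preliminaries: dimension-free estimates

Let $\pi\propto e^{-\beta V}$ be a probability measure in dimension at most $d$, with $\nabla^2V\succeq\frac m2I$. We use the following standard facts (Bakry et al., 2014). First,
$$\mathrm{Var}_\pi f\le\frac{2\,\pi(\|\nabla f\|^2)}{m\beta},\quad \pi\big(|f-\pi(f)|\ge t\big)\le2e^{-\frac{m\beta t^2}{4\,\mathrm{Lip}(f)^2}},\quad \pi(\|\cdot-\arg\min V\|^2)\le\frac{2d}{m\beta}.\tag{3.1}$$
Second, for $\pi'\propto e^{-\beta V'}$, the Talagrand and log-Sobolev inequalities give
$$\frac{m\beta}4\,\mathcal W_2^2(\pi',\pi)\le D(\pi'\|\pi)\le\frac\beta m\,\pi'(\|\nabla V'-\nabla V\|^2).\tag{3.2}$$
Here $\mathcal W_2$ is the Wasserstein distance and $D$ is relative entropy.

We also use a consequence of Girsanov's theorem and Pinsker's inequality:

**(G)** Adding an adapted drift of norm at most $u$ during one unit of time changes the law of a Langevin diffusion by at most $u\sqrt{\beta/8}$ in total variation.

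The next two lemmas are proved in Appendix A. Put $d_\beta=d\log(e\beta/d)$. The ratio $d_\beta/\beta$ is as small as we like when $\beta/d$ is large.

**Lemma 3.** *Let $\mathcal C$ be the set of critical points.*

*(a) We have $\frac m4\|w\|^2-C\le F(w)-\min F\le C(1+\|w\|^2)$ and $\|\nabla F(w)\|\ge\min\{\varepsilon_0,m\,\mathrm{dist}(w,\mathcal C)\}$. The critical points lie in $\mathsf B(0,\sqrt{b/m})$ and are at least $2m/L$ apart. In particular, $|\mathcal C|\le C^d$.*

*(b) At every saddle, $-C_0\le A_s''\le -m/2$ and $m/2\le\lambda_s\le\omega_s^2\le C_0$. Moreover,*
$$|x_s|\le Cd/\beta,\qquad 0\le A_s(x_s)-A_s(0)\le Cd^2/\beta^2,\qquad\nu_s(\|y\|^2)\le Cd/\beta.$$

*(c) For every local minimum or saddle $v$, $Z_v=\beta^{-d/2}e^{-\beta F(v)+O(d_\beta)}$. For $t\le F^*+1$, $\mu(F\ge t)\le\beta^{-d/2}e^{-\beta t+Cd_\beta}$.*

**Lemma 4.** *Let $dX_t=\mathsf b_t\,dt+\sqrt{2/\beta}\,dB_t$ in dimension at most $d$, with $\|X_0\|\le u$ and $m\beta u^2\ge4d$. Suppose that $\langle X_t,\mathsf b_t\rangle\le\frac m2(u^2-\|X_t\|^2)$ up to a stopping time $\zeta$. Then*
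$$\mathbf P\Big[\sup_{t\le T\wedge\zeta}\|X_t\|\ge2u\Big]\le(1+mT)\,e^{-m\beta u^2/8}.$$

In particular, let $u\in\{\rho/2,\rho\}$. A diffusion started within $u$ of a local minimum stays within $2u$ of it for time $2\beta^2$, except with probability $Ce^{-c\beta}$.

### 3.2 Langevin diffusion: recurrence from any initial point

**Proposition 5.** *Let $\sigma_\rho$ be the first time the diffusion is within $\rho$ of a local minimum. For every $w$,*
$$\mathbf E^w\sigma_\rho\le C\,(F(w)-\min F)\log\beta.$$

*Proof.* Let $s$ be a critical point that is not a local minimum. Let $P_-,P_+$ project onto the negative and positive eigenspaces of $\nabla^2F(s)$. Let $\zeta$ be the exit time from $\mathsf B(s,r)$.

*The exit is fast.* Start anywhere in $\mathsf B(s,r)$. Choose a vector $u$ in the range of $P_-$ with $\|u\|=\beta^{-1/2}/(1+M)$. Let $W'_t=W_t+tu$ for $t\le1$. After time $1$, let $W'$ solve (1.2) with the same Brownian motion as $W$. By (G), the laws of $W$ and $W'$ are within $1/2$ in total variation.

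For $t\ge1$, while both paths are in the ball, $X=W'-W$ satisfies $\dot X=-H_tX$ with $\|H_t-\nabla^2F(s)\|\le m/4$. Therefore
$$\frac d{dt}\big(\|P_-X\|^2-\|P_+X\|^2\big)\ge m\|X\|^2,$$
and so $\|X_t\|^2\ge\|u\|^2e^{m(t-1)}$. The two paths cannot both stay in the ball until $t_1=C\log\beta$. Hence $2\mathbf P[\zeta>t_1]-\frac12\le1$, that is, $\mathbf P[\zeta>t_1]\le3/4$. Iterating gives $\mathbf E\zeta\le C\log\beta$.

*The exit lowers $F$.* Now start in $\mathsf B(s,\rho)$. Until time $\zeta$, the drift of $X=P_+(W-s)$ satisfies
$$\langle X,\mathsf b\rangle\le-m\|X\|^2+\tfrac L2r^2\|X\|\le\tfrac m2(a^2-\|X\|^2).$$
Apply Lemma 4 with $T=\beta$, and Markov's inequality to $\zeta$. With probability $1-O(\beta^{-1}\log\beta)$ we get $\|X_\zeta\|\le2a$, and then $F(W_\zeta)\le F(s)-mr^2/2+C_0r^3$. In all cases, $F(W_\zeta)\le F(s)+Mr^2/2$ and $F(W_0)\ge F(s)-Mr^3/2$. Thus
$$\mathbf E F(W_\zeta)\le F(W_0)-mr^2/4.$$

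*Conclusion.* At distance more than $\rho$ from $\mathcal C$, Lemma 3(a) gives $\mathcal LF\le-\|\nabla F\|^2+Md/\beta\le-c$. Split the path into alternating phases. First run it until it is within $\rho$ of some $s\in\mathcal C$. Stop if $s$ is a local minimum, and otherwise run it until it leaves $\mathsf B(s,r)$.

In each phase, the expected duration is at most $C\log\beta$ times the expected decrease of $F$. This follows from Dynkin's formula for the first kind of phase, and from the two estimates above for the second. By path continuity, the phases cannot accumulate in finite time. Summing over phases proves the claim. ∎

### 3.3 The flux through one saddle

We say that a $C^2$ function $q:\mathbb R^d\to[0,1]$ *carries flux $J$* for $(\mathcal L,\mu)$ if $-\mathcal Lq=f^+-f^-+f^0$, where
$$\begin{gathered}0\le f^\pm\le\beta^{-4},\qquad q\ge\tfrac34\text{ on }\{f^+>0\},\qquad q\le\tfrac14\text{ on }\{f^->0\},\\ \mu(f^\pm)=(1+O(\delta_\beta))J,\qquad\mu(|f^0|)\le C\delta_\beta J.\end{gathered}\tag{3.3}$$
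Define $\mathcal L_s,\mu_s$ like $\mathcal L,\mu$, with $F_s$ in place of $F$.

**Proposition 6.** *For every saddle $s$ and either orientation of $e$, some function $q_s$ carries flux $J_s$ for $(\mathcal L_s,\mu_s)$, with $f^\pm$ supported in $\mathsf B(s,r^3)$. It satisfies $q_s=1$ for $x\le-a/2$, $q_s=0$ for $x\ge a/2$, and $\|\nabla q_s\|\le C\sqrt\beta$.*

We drop the subscript $s$ from $\nu,\lambda,\omega,K$. Write $u=x-x_s$ and $\Phi(u,y)=F_s(x_s+u,y)$, and let $\mathcal L_0$ be the generator of $Y$. The following lemma is proved in Appendix B.

**Lemma 7.** *Let $\nu(f)=0$, let $f$ and $\nabla f$ be Lipschitz, and let $\theta\ge0$. Then $G_\theta f(y)=\int_0^\infty e^{-\theta t}\mathbf E^yf(Y_t)\,dt$ is a mean-zero $C^2$ solution of $(\theta-\mathcal L_0)G_\theta f=f$, and*
$$\mathrm{Lip}(G_\theta f)\le C_0\,\mathrm{Lip}(f),\qquad \mathrm{Lip}(\nabla G_\theta f)\le C_0\big(\mathrm{Lip}(f)+\mathrm{Lip}(\nabla f)\big).$$

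*Proof of Proposition 6.*

**Step 1: the reaction coordinate.** Put
$$h=G_\lambda g,\qquad\phi(u,y)=u-h(y),\qquad g_1=-\partial_u^2\Phi(0,\cdot).$$
The function $g$ has mean zero and differs from $\partial_xR_s(x_s,\cdot)$ by a constant. So (2.1), Lemma 7 and $\lambda\ge m/2$ give
$$|g|,|h|\le C_0r^2,\qquad\|\nabla g\|,\|\nabla h\|\le C_0r,\qquad\mathrm{Lip}(\nabla g),\ \mathrm{Lip}(\nabla h),\ \mathrm{Lip}(g_1)\le C_0.\tag{3.4}$$

For Lipschitz $f$, integration by parts gives $\nu(\nabla f\cdot\nabla h)=\beta\nu(f(g-\lambda h))$. We also have $\beta\nu(gh)=\hat K(\lambda)$ and $\omega^2=\nu(g_1)+\beta\nu(g^2)$. Put $\Sigma=\beta\nu(h^2)$. Taking $f=g$ and $f=h$, and using the equation that defines $\lambda$, we find
$$\nu(g_1+\nabla g\cdot\nabla h)=\omega^2-\lambda\hat K(\lambda)=\lambda,\qquad 1+\nu(\|\nabla h\|^2)+\lambda\Sigma=1+\hat K(\lambda)=\frac{\omega^2}\lambda.\tag{3.5}$$
Let $\alpha=\lambda/(1+\nu(\|\nabla h\|^2))$, so that $c\le\alpha\le C$. The second identity in (3.5) becomes
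$$\sqrt{\frac\alpha{1+\alpha\Sigma}}=\frac\lambda\omega.\tag{3.6}$$

Expand $\nabla\Phi$ in $u$ and use $-\mathcal L_0h=g-\lambda h$. This gives
$$\begin{aligned}\mathcal L_s\phi&=-g+ug_1-\mathcal L_0h+u\,\nabla g\cdot\nabla h+O(u^2)\\&=\lambda\phi+u\,(g_1+\nabla g\cdot\nabla h-\lambda)+O(u^2).\end{aligned}$$
Consequently,
$$\mathcal E:=\mathcal L_s\phi-\alpha\phi\|\nabla\phi\|^2=u\,e_1(y)+\phi\,e_2(y)+O(u^2),\tag{3.7}$$
where $e_1=g_1+\nabla g\cdot\nabla h-\lambda$ and $e_2=\lambda-\alpha(1+\|\nabla h\|^2)$. Both functions are $C_0$-Lipschitz by (3.4). Both have $\nu$-mean zero, by (3.5) and the choice of $\alpha$.

**Step 2: concentration on the level sets of $\phi$.** Let $\ell=\ell_0\sqrt{(\log\beta)/\beta}$, where $\ell_0$ is a large constant. For $|z|\le2\ell$, put $V_z(y)=\Phi(z+h(y),y)$, and let $\nu_z\propto e^{-\beta V_z}$. Functions of $(u,y)$ are integrated against $\nu_z$ with $u=z+h(y)$. The change of variables $(z,y)\mapsto(z+h(y),y)$ has Jacobian $1$.

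On these level sets $|\partial_u\Phi|\le C_0r^2$. The chain rule and (3.4) give
$$\nabla^2V_z\succeq(\tfrac34m-C_0r)I\succeq\tfrac m2I,\qquad\|\nabla V_z-\nabla_y\Phi(0,\cdot)\|\le C_0(|z|+|h|+|g|).$$
By (3.1), $g$ and $h$ have $L^2(\nu)$ norm at most $C_0\beta^{-1/2}$. Thus (3.2) gives $\mathcal W_2(\nu,\nu_z)\le C_0\ell$. Applying (3.1) to $\nu_z$, we get
$$\|f-\nu(f)\|_{L^2(\nu_z)}\le C_0\,\ell\,\mathrm{Lip}(f)$$
for every Lipschitz $f$. Use this for $h,e_1,e_2$ in (3.7). By Cauchy–Schwarz,
$$\nu_z(|\mathcal E|)\le C\ell^2.\tag{3.8}$$

The same estimate and Lemma 3(b) give $|\nu_z(h)|\le C_0r\ell\le\ell/2$ and $\nu_z(\|y\|)\le r^3/4$. By concentration, the set $\mathsf G=\{y:|h(y)|<\ell,\ \|y\|\le r^3/2\}$ satisfies
$$\nu_z(\mathsf G^c)\le C/\beta.\tag{3.9}$$

Define $j(z)=e^{-\beta\alpha z^2/2}\int\|\nabla\phi\|^2e^{-\beta V_z}dy$. For $\psi\in C_c^\infty(\mathbb R)$,
$$\mathrm{div}\big(\psi(\phi)\,e^{-\beta\alpha\phi^2/2-\beta\Phi}\,\nabla\phi\big)=e^{-\beta\alpha\phi^2/2-\beta\Phi}\big(\psi'(\phi)\|\nabla\phi\|^2+\beta\psi(\phi)\mathcal E\big).$$
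The vector field is supported in a slab and has Gaussian decay in $y$, so the left side integrates to zero. Hence $j'(z)=\beta e^{-\beta\alpha z^2/2}\int\mathcal Ee^{-\beta V_z}dy$. Since $\|\nabla\phi\|\ge1$, (3.8) gives $|j'|\le C\beta\ell^2j$. As $\beta\ell^3=O(\delta_\beta)$,
$$j(z)=(1+O(\delta_\beta))\,j(0),\qquad|z|\le2\ell.\tag{3.10}$$

**Step 3: the test function.** Set
$$q_s=\frac1N\int_\phi^\infty\chi(z/\ell)e^{-\beta\alpha z^2/2}dz,\qquad N=\int_{\mathbb R}\chi(z/\ell)e^{-\beta\alpha z^2/2}dz=(1+O(\beta^{-1}))\sqrt{\frac{2\pi}{\beta\alpha}}.$$
The gradient bound is immediate. The values of $q_s$ for $|x|\ge a/2$ are as stated, because $|x_s|+|h|+2\ell\le C_0r^2<a/2$. Differentiating,
$$-\mathcal L_sq_s=\frac{e^{-\beta\alpha\phi^2/2}}N\Big(\chi(\phi/\ell)\,\mathcal E+\frac{\chi'(\phi/\ell)}{\beta\ell}\|\nabla\phi\|^2\Big).\tag{3.11}$$

Put $J'=j(0)/(\beta N)$. By (3.8) and (3.10), the first term of (3.11) has $L^1(\mu_s)$ norm at most $C\beta\ell^3J'$.

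The second term is bounded by $\beta^{-4}$ when $\ell_0$ is large. Its positive part lives on $\{-2\ell\le\phi\le-\ell\}$, where $q_s\ge3/4$. Its negative part lives on $\{\ell\le\phi\le2\ell\}$, where $q_s\le1/4$. By (3.10), each part has integral $(1+O(\delta_\beta))J'$.

Let $f^\pm$ be these two parts restricted to $y\in\mathsf G$, and let $f^0$ be the rest of (3.11). By (3.9), $q_s$ carries flux $J'$. By the definition of $\mathsf G$, both $f^\pm$ are supported in $\mathsf B(s,r^3)$. Also $u<0$ where $f^+>0$, and $u>0$ where $f^->0$.

**Step 4: the value of the flux.** Integrate $-\mathcal L_sq_s$ against $\mu_s$ over $\{u<0\}$. The divergence theorem gives
$$(1+O(\delta_\beta))J'=\frac{Z_s}{\beta N}\,\nu\big(\chi(h/\ell)e^{-\beta\alpha h^2/2}\big)=\frac{Z_s}{\beta N}\big(I(\alpha)+O(\beta^{-1})\big),\tag{3.12}$$
where $I(\theta)=\nu(e^{-\beta\theta h^2/2})$.

Let $\Xi=\nabla h\cdot\nabla G_0h$. For smooth $\psi$, integration by parts gives
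$$\beta\nu(h\psi(h))=\nu(\psi'(h)\,\Xi).$$
In particular $\nu(\Xi)=\Sigma$. By Lemma 7, $\Xi$ is bounded and $C_0$-Lipschitz. Hence $\Sigma\le C$ and $\nu(|\Xi-\Sigma|)\le C\beta^{-1/2}$.

Take $\psi(t)=te^{-\beta\theta t^2/2}$, for which $|\psi'|\le1$. We obtain
$$-2I'(\theta)=\Sigma\big(I(\theta)+2\theta I'(\theta)\big)+O(\beta^{-1/2}).$$
So $\sqrt{1+\theta\Sigma}\,I(\theta)$ has derivative $O(\beta^{-1/2})$. Since $I(0)=1$, it follows that $I(\alpha)=(1+\alpha\Sigma)^{-1/2}+O(\beta^{-1/2})$. Substituting into (3.12) and using (3.6),
$$J'=(1+O(\delta_\beta))\frac{Z_s}{\sqrt{2\pi\beta}}\sqrt{\frac\alpha{1+\alpha\Sigma}}=(1+O(\delta_\beta))J_s.\qquad∎$$

### 3.4 A global test function

**Proposition 8.** *The set $\mathcal S$ is nonempty, and $e^{-C\beta}\le\Lambda\le e^{-c\beta}$. There is a function $q$, supported in $\mathsf B(0,C)$ and independent of $\rho$, that carries flux $J=\sum_{s\in\mathcal S}J_s$ for $(\mathcal L,\mu)$. It equals $1$ on $\mathsf B(\bar w,\rho)$, vanishes on $\mathsf T$, and satisfies $\mu(q)=(1+O(e^{-c\beta}))Z_{\bar w}$.*

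*Proof.* On the boundary of $\mathsf B(\bar w,r)$ we have $F\ge F(\bar w)+mr^2/4$. Hence $F^*\ge F(\bar w)+mr^2/4$. The only local minimum in $U$ is $\bar w$. Every gate has $F(s)\ge F^*$, since otherwise both of its trajectories would lie in one component of $\{F<F^*\}$.

*Labeling points by the gradient flow.* Let $\mathcal U$ be the set of points whose gradient trajectory enters $U$. Every trajectory converges to a critical point $v$. We claim that $\mathbf 1_{\mathcal U}$ is constant near its starting point if $F(v)<F^*$ or if $v$ is a local minimum.

In the first case, the trajectory enters a component of $\{F<F^*\}$, which is open and forward invariant. In the second case, nearby trajectories also converge to $v$, and they enter $U$ exactly when $v=\bar w$. This proves the claim.

Let $\Omega=\{F<F^*+\epsilon\}$ with $0<\epsilon\le3r^4$. Call a critical point $s\in\Omega$ *exceptional* if $F(s)\ge F^*$ and $s$ is not a local minimum. A trajectory in $\Omega$ that converges to such an $s$ lies in $\mathsf B(s,a/2)$. Indeed, crossing the annulus $a/4\le\|w-s\|\le a/2$ would lower $F$ by at least $ma^2/32>3r^4$. So $\mathbf 1_{\mathcal U}$ is locally constant on $\Omega$ outside these balls.

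*Neighborhoods of exceptional points.* At an exceptional point $s$, split $w-s=(x,y)$ along the negative and positive eigenspaces. Put
$$\mathsf N_s=\{\|x\|<a,\ \|y\|<r/2\}\subset\mathsf B(s,r).$$
On $\mathsf B(s,r)$ we have
$$F(x,y)\ge F(s)+\tfrac m4\|y\|^2-M\|x\|^2,\qquad F(x,0)\le F(s).\tag{3.13}$$
By the first inequality, $\Omega$ meets $\partial\mathsf N_s$ only where $\|x\|=a$.

Consider the collar $\Omega\cap\mathsf N_s\cap\{\|x\|>a/2\}$. Its fibers in $y$ are convex, and they contain $y=0$ by the second inequality. So the collar is connected if $s$ has at least two unstable directions. If $s$ is a saddle, the collar has two components, distinguished by the sign of $x$.

The two trajectories leaving a saddle are tangent to $\pm e$ and have $F<F(s)$. By (3.13), they cannot cross $\{x=0\}$ before leaving $\mathsf N_s$. They therefore pass through different components of the collar. We conclude that $\mathbf 1_{\mathcal U}$ is constant on the collar unless $s$ is a gate.

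*Construction.* Define $\tilde q$ on $\Omega$ as follows.

- Outside the sets $\mathsf N_s$, let $\tilde q=\mathbf 1_{\mathcal U}$.
- On $\mathsf N_s$, if $s$ is not a gate, let $\tilde q$ be the constant value on the collar.
- On $\mathsf N_s$, if $s$ is a gate, let $\tilde q=q_s$, oriented so that the branch $x<0$ enters $U$.

The definitions agree on the collars, so $\tilde q$ is $C^2$ on $\Omega$.

Suppose that no gate had height exactly $F^*$. For small $\epsilon$, $\tilde q$ would then be locally constant on $\Omega$, equal to $1$ at $\bar w$ and to $0$ at the other local minima in $\Omega$. This contradicts the definition of $F^*$. So some gate has height $F^*$.

By Lemma 3, $J=\beta^{-d/2}e^{-\beta F^*+O(d_\beta)}$. This gives the bounds on $\Lambda$, and also
$$\mu(F\ge F^*+r^4)+\sum_{s\in\mathcal S:\ F(s)\ge F^*+r^4/2}J_s\le e^{-c\beta}J.\tag{3.14}$$

Now take $\epsilon=3r^4$, and set $q=\chi((F-F^*)_+/r^4)\,\tilde q$, extended by zero. It equals $1$ on $\mathsf B(\bar w,\rho)\subset U$. It vanishes on $\mathsf T$, because each ball of $\mathsf T$ is attracted to its center.

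*The flux.* Let $f^\pm$ be the sums of the functions $f^\pm$ of Proposition 6 over the gates with $F(s)<F^*+r^4/2$. For these gates, $q=q_s$ near $\mathsf B(s,r^3)$, and their $f^0$ terms contribute at most $C\delta_\beta J$ in $L^1(\mu)$.

Each remaining gate contributes at most $CJ_s$. The terms in which the cutoff is differentiated are bounded by $C$ and supported in $\{F\ge F^*+r^4\}$. Both contributions are negligible by (3.14). This proves (3.3).

*The mass.* Suppose that $w\in U\setminus\mathsf B(\bar w,r)$ has $F(w)<F(\bar w)+mr^2/4$. Its component in this sublevel set lies in $U$ and misses $\bar w$. That component contains a local minimum, which is impossible.

Points of $\mathcal U\setminus U$ have $F\ge F^*$, and points of $\mathsf N_s$ have $F\ge F^*-Ma^2$. Thus $F\ge F(\bar w)+mr^2/8$ on $\{q>0\}\setminus\mathsf B(\bar w,r)$. By Lemma 3(c), this set has $\mu$-measure $O(e^{-c\beta})Z_{\bar w}$. By (3.1), $\mathsf B(\bar w,\rho)$ carries all but a fraction $O(e^{-c\beta})$ of $Z_{\bar w}$. The estimate for $\mu(q)$ follows. ∎

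### 3.5 Escape over a polynomial time window

Write $\underline t=\eta\lfloor t/\eta\rfloor$. Let $\mathbf P^w$ be the law of the diffusion on $[0,T]$. Let $\mathbf Q^w$ be the law of the interpolated algorithm $dW_t=-\nabla F(W_{\underline t})\,dt+\sqrt{2/\beta}\,dB_t$.

Escape within the window is exponentially unlikely, so we need a multiplicative comparison of these laws. It is proved in Appendix C.

**Lemma 9.** *Fix $C_1$, on which the constants may depend. Let $\eta\le\beta^{-6}$ and $T\le C_1\beta^3$.*

*(a) If $\|w\|\le\beta$, then $\|\mathbf P^w-\mathbf Q^w\|_{\rm TV}\le C/\beta$.*

*(b) If $\|w\|\le C_1$, then $\mathbf Q^w[\mathsf A]=(1+O(\beta^{-1/2}))\mathbf P^w[\mathsf A]+O(e^{-C_1\beta})$ for every event $\mathsf A$.*

**Proposition 10.** *Fix $C_1$, and start the diffusion or the algorithm from the law $\bar\mu=q\mu/\mu(q)$. For $\beta^2\le t\le C_1\beta^3$, the probability that $\tau\le t$ is $(1+O(\delta_\beta))\Lambda t$.*

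*Proof.* Consider the diffusion first. Let $t\le C_1\beta^3$ and $u_t(w)=\mathbf P^w[\tau>t]$. Apply Dynkin's formula to $q(W_{t\wedge\tau})$ and integrate against $\mu$. Since $q=0$ on $\mathsf T$ and the killed semigroup is symmetric in $L^2(\mu)$,
$$\mu(q)\,\mathbf P^{\bar\mu}[\tau\le t]=\int_0^t\mu\big(u_{t'}\,(f^+-f^-+f^0)\big)\,dt'.\tag{3.15}$$

Let $\mathsf A$ be the event that $\sup_{t'\le t}|q(W_{t'})-q(W_0)|\ge1/2$. Apply Itô's formula to $q(W)$ under the finite stationary measure $\mathbf P^\mu$. The drift has expected total variation $t\mu(|\mathcal Lq|)\le CtJ$. The martingale part has second moment $-2t\mu(q\mathcal Lq)\le CtJ$. The inequalities of Markov and Doob give $\mathbf P^\mu[\mathsf A]\le CtJ$. Because $f^\pm\le\beta^{-4}$,
$$\int f^\pm(w)\,\mathbf P^w[\mathsf A]\,\mu(dw)\le CJ/\beta.$$

A path from $\{f^+>0\}$ that reaches $\mathsf T$ by time $t$ realizes $\mathsf A$. Hence $\mu(u_{t'}f^+)=\mu(f^+)+O(J/\beta)$.

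A path from $\{f^->0\}$ with $\tau>t'$ either has $\sigma_\rho>t'$, or has visited $\mathsf B(\bar w,\rho)$ and so realizes $\mathsf A$. Proposition 5 therefore gives
$$\int_0^t\mu(u_{t'}f^-)\,dt'\le CJ\log\beta+CtJ/\beta .$$
Substituting into (3.15),
$$\mathbf P^{\bar\mu}[\tau\le t]=(1+O(\delta_\beta))\Lambda t+O(\Lambda\log\beta).\tag{3.16}$$

Next observe the diffusion only at multiples of $\eta$. This can only delay the escape, so the upper bound in (3.16) persists. For the lower bound, apply (3.16) with radius $\rho/2$ and time $t-1$. By Lemma 4, a path that hits a ball of radius $\rho/2$ stays in the concentric ball of radius $\rho$ for unit time, with probability $1-O(e^{-c\beta})$.

Finally, enlarge $C_1$ so that $e^{-C_1\beta}\le\Lambda$ and $q$ is supported in $\mathsf B(0,C_1)$. Lemma 9(b) transfers the estimate to the algorithm. ∎

### 3.6 Completing the proof

Let $T_0\in[\beta^2,\beta^2+1]$ be a multiple of $\eta$. For either process, define
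$$\mathcal Kf(w)=\mathbf E^w[f(W_{T_0});\ \tau>T_0].$$
Let $\pi=e^{-\beta F_{\bar w}}dw/Z_{\bar w}$ and $\sigma=\sigma_{\rho/2}$. Let $p(w)$ be the probability that the diffusion from $w$ has $\sigma<\tau$ and $W_\sigma\in\mathsf B(\bar w,\rho/2)$. When treating the algorithm, we evaluate $\tau$ here on the diffusion observed at multiples of $\eta$.

*The kernel is nearly of rank one.* We claim that
$$\|\mathcal K(w,\cdot)-p(w)\pi\|_{\rm TV}\le C/\beta\quad\text{for }\|w\|\le\beta,\qquad p\ge1-C/\beta\quad\text{on }\mathsf B(\bar w,\rho).\tag{3.17}$$

By (A.1) and (A.2), the diffusion satisfies
$$\mathbf E^w\|W_t\|^2\le C+e^{-mt}\|w\|^2.\tag{3.18}$$
The algorithm satisfies the same bound at multiples of $\eta$, because $\mathbf E\|W^{(k+1)}\|^2\le(1-m\eta)\mathbf E\|W^{(k)}\|^2+C\eta$.

Apply Proposition 5 from time $T_0/4$. For the diffusion with $\|w\|\le\beta$, it gives $\mathbf P^w[\sigma>T_0/2]\le C/\beta$. After time $\sigma$, the path stays within $\rho$ of the minimum it has reached for time $T_0$, except with probability $Ce^{-c\beta}$. If that minimum is not $\bar w$, the path is killed by time $T_0$.

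If the minimum is $\bar w$, the path coincides with the Langevin diffusion for the strongly convex function $F_{\bar w}$. After time $t\ge1$, the law of that diffusion is within $C\sqrt\beta\,e^{-mt/2}$ of $\pi$ in total variation. To see this, couple it synchronously with a stationary copy, and use (G) to close the remaining gap in the last unit of time.

This proves the first part of (3.17) for the diffusion, and Lemma 9(a) gives it for the algorithm. The second part follows from the bound on $\sigma$ and Lemma 4 with $u=\rho$.

*Spectral decomposition.* Work on Borel functions with the norm $\sup_w|f(w)|/(1+\|w\|)$. The operator $\Pi f=p\,\pi(f)/\pi(p)$ is a rank-one projection of norm at most $C$, and
$$\|\mathcal K-\Pi\|\le C\beta^{-1/2}.$$
For $\|w\|\le\beta$, this follows from (3.17), (3.18) and Cauchy–Schwarz. For $\|w\|>\beta$, it follows from (3.18) alone.

The resolvent $(z-\Pi)^{-1}=\Pi/(z-1)+(I-\Pi)/z$ is bounded by $C$ outside the open discs of radius $1/4$ around $0$ and $1$. By a Neumann series, the resolvent of $\mathcal K$ exists there and differs from it by $O(\beta^{-1/2})$. Integrating over the two circles (Kato, 1966) gives
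$$\mathcal K^n=\theta^n\Pi'+O(4^{-n}).$$
Here $\Pi'$ is a rank-one projection with $\|\Pi'-\Pi\|\le C\beta^{-1/2}$, and $|\theta-1|<1/4$.

Put $\varphi=\Pi'1$. Then
$$\mathbf P^w[\tau>nT_0]=\theta^n\varphi(w)+O\big(4^{-n}(1+\|w\|)\big),\qquad\varphi=1+O(\beta^{-1/2})\ \text{ on }\mathsf B(\bar w,\rho).\tag{3.19}$$
The eigenvalue $\theta$ is real, because $\mathcal K$ is real and $\theta$ is its only spectral point in the disc. Also $\theta\le1$, because probabilities are bounded.

*Identifying $\theta$.* Choose $n=\lceil C\beta\rceil$ with $4^{-n}\le\Lambda$. By (3.19),
$$\mathbf P^{\bar\mu}[nT_0<\tau\le2nT_0]=(1-\theta^n)\,\mathbf P^{\bar\mu}[\tau>nT_0]+O(\Lambda).$$
Proposition 10 now gives $1-\theta^n=(1+O(\delta_\beta))\Lambda nT_0$, which is exponentially small. Hence $\theta=e^{-\Lambda'T_0}$ with $\Lambda'=(1+O(\delta_\beta))\Lambda$.

For $w\in\mathsf B(\bar w,\rho)$ and $t\ge nT_0$, (3.19) and monotonicity in $t$ yield
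$$\mathbf P^w[\tau>t]=(1+O(\beta^{-1/2}))\,e^{-\Lambda't}+O(4^{-t/T_0}).$$
For $t\le nT_0$, monotonicity gives $\mathbf P^w[\tau>t]=1-O(\beta^{-1/2})$. These two estimates prove the bound on the distribution of $\tau$. Integrating them in $t$ proves the bound on its mean. ∎

## 4 Proof of Theorem 2

### 4.1 Upper bounds

It suffices to compare the sums term by term. At a saddle $s$, we have $\|\nabla g(y)\|\le C(|x_s|+\|y\|)$. By (3.1) and Lemma 3(b),
$$K_s(0)\le C\nu_s(\|\nabla g\|^2)\le Cd/\beta.\tag{4.1}$$
Since $\omega_s^2/\lambda_s=1+\hat K_s(\lambda_s)$ and $0\le\hat K_s(\lambda_s)\le K_s(0)/\lambda_s$, part 1 follows.

Let $\gamma_{\bar w}$ be the Gaussian law proportional to $e^{-\beta Q_{\bar w}}$. Let $\gamma_s$ be the Gaussian law on the hyperplane $\{x=0\}$ proportional to $e^{-\beta Q_s}$. The logarithm of the ratio of the $s$-term of $\Lambda_{\rm EK}$ to that of $\Lambda$ is exactly
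$$\log\frac{\omega_s\sqrt{\kappa_s}}{\lambda_s}+\beta\big(A_s(x_s)-A_s(0)\big)+\log\gamma_{\bar w}(e^{-\beta R_{\bar w}})-\log\gamma_s(e^{-\beta R_s}).\tag{4.2}$$
The second term is $O(d^2/\beta)$ by Lemma 3(b).

For $v\in\{\bar w,s\}$, let $\pi_v\propto e^{-\beta R_v}\gamma_v$. Since $\|\nabla R_v(w)\|\le C\|w-v\|^2$, (3.2) gives
$$\log\gamma_v(e^{-\beta R_v})=-\beta\gamma_v(R_v)+D(\gamma_v\|\pi_v)=-\beta\gamma_v(R_v)+O(d^2/\beta).\tag{4.3}$$
By (2.2) and (4.1), both $\lambda_s$ and $\omega_s^2$ equal
$$\kappa_s-\nu_s\big(\partial_x^2R_s(x_s,\cdot)\big)+O(d/\beta).\tag{4.4}$$

Under (A.1), $|R_v(w)|\le C\|w-v\|^3$ and $\|\nabla^2R_v(w)\|\le C\|w-v\|$. So $\beta\gamma_v(R_v)=O(\sqrt{d^3/\beta})$, and the first term of (4.2) is $O(\sqrt{d/\beta})$. Since $d^2/\beta\le\sqrt{d^3/\beta}$, this proves part 2.

For part 3, let $T_v$ be the cubic Taylor term of $F$ at $v$. On all of $\mathbb R^d$,
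$$R_v=T_v+O(\|w-v\|^4),\qquad\nabla^2R_v=\nabla^2T_v+O(\|w-v\|^2).$$
By symmetry $\gamma_v(T_v)=0$, so $\beta\gamma_v(R_v)=O(d^2/\beta)$. The identity $\nu_s(\nabla_yF_s)=0$ gives $\|\nu_s(y)\|\le C\nu_s(\|\nabla R_s\|)\le Cd/\beta$. Since $\partial_x^2T_s$ is linear, (4.4) equals $\kappa_s+O(d/\beta)$. This proves part 3.

### 4.2 Completing the proof: matching examples

Fix a smooth even double-well function $V$ with exactly three critical points. Take $V(x)=-x^2/2$ on $[-3,3]$, and let $V$ be a strictly convex quadratic near each minimum and near $\pm\infty$. For $w=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, put
$$F(w)=V(x)+\tfrac12\|y\|^2+\epsilon\,\chi(\|w\|)\,\psi(w),\qquad\psi=\|y\|^3\quad\text{or}\quad\psi=\tfrac12x\|y\|^2.$$

For a small absolute constant $\epsilon>0$, (A.1)–(A.3) hold with absolute constants. For the second choice of $\psi$, $\nabla^3F$ is also Lipschitz with an absolute constant. There are two local minima, and the origin is the only other critical point, hence the only gate. For small $r$, we have $R_{\bar w}=0$ and $R_s=\epsilon\chi(\|w\|/r)\psi$.

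*Part 2.* Take $\psi=\|y\|^3$. Then $\beta\gamma_s(R_s)\ge c\sqrt{d^3/\beta}$. By (4.3), the quantity (4.2) is at least
$$c\sqrt{d^3/\beta}-Cd^2/\beta-C\sqrt{d/\beta}.$$
The first term dominates when $d$ and $\beta/d$ are large.

*Part 3.* Take $\psi=\frac12x\|y\|^2$. Then $R_s(0,y)=0$, so the last two terms of (4.2) vanish. Also,
$$A_s'(0)=\tfrac\epsilon2\,\gamma_s\big(\chi(\|y\|/r)\|y\|^2\big)\ge cd/\beta.$$
Since $A_s''\ge-C$, we get $A_s(x_s)-A_s(0)\ge cd^2/\beta^2$. So (4.2) is at least $cd^2/\beta-Cd/\beta$, and the first term dominates for large $d$.

*Part 1.* Use the same example as in part 3. On $\{\|y\|\le r/2\}$, we have $g=-x_s+\frac\epsilon2\|y\|^2$. On this ball, $\nu_s$ is proportional to the centered Gaussian law with covariance $I/(\beta(1+\epsilon x_s))$. Both laws give the ball mass $1-O(e^{-c\beta})$. Therefore
$$K_s(0)=\frac{\epsilon^2(d-1)}{2\beta(1+\epsilon x_s)^2}+O(e^{-c\beta})\ge cd/\beta.$$
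The function $K_s$ is nonnegative and convex, and $K_s'(0)=-\nu_s(\|\nabla g\|^2)\ge-Cd/\beta$ by (4.1). Thus $K_s(t)\ge K_s(0)/2$ for $t\le c$. It follows that $\Lambda_{\rm free}/\Lambda=1+\hat K_s(\lambda_s)\ge1+cd/\beta$. ∎

## References

- B. Avelin, V. Julin, L. Viitasaari. Geometric characterization of the Eyring–Kramers formula. *Comm. Math. Phys.*, 2023.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- F. Barret, A. Bovier, S. Méléard. Uniform estimates for metastable transition times in a coupled bistable system. *Electron. J. Probab.*, 2010.
- N. Berglund, G. Di Gesù, H. Weber. An Eyring–Kramers law for the stochastic Allen–Cahn equation in dimension two. *Electron. J. Probab.*, 2017.
- N. Berglund, B. Gentz. Sharp estimates for metastable lifetimes in parabolic SPDEs: Kramers' law and beyond. *Electron. J. Probab.*, 2013.
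- A. Bovier, M. Eckhoff, V. Gayrard, M. Klein. Metastability in reversible diffusion processes I. *J. Eur. Math. Soc.*, 2004.
- M. Brooks, G. Di Gesù. Sharp tunneling estimates for a double-well model in infinite dimension. *J. Funct. Anal.*, 2021.
- M. Brooks, G. Di Gesù. Eyring–Kramers asymptotics for infinite-dimensional stochastic gradient systems. arXiv:2606.16083, 2026.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
- A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B*, 2017.
- X. Gao, M. Gürbüzbalaban, L. Zhu. Breaking reversibility accelerates Langevin dynamics for non-convex optimization. *NeurIPS*, 2020.
- R. Grote, J. Hynes. The stable states picture of chemical reactions II. *J. Chem. Phys.*, 1980.
- B. Helffer, M. Klein, F. Nier. Quantitative analysis of metastability in reversible diffusion processes via a Witten complex approach. *Mat. Contemp.*, 2004.
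- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.
- A. Katsevich. The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706, 2024.
- J. Lee, I. Seo. Non-reversible metastable diffusions with Gibbs invariant measure I: Eyring–Kramers formula. *Probab. Theory Related Fields*, 2022.
- S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.
- E. Pollak. Theory of activated rate processes: a new derivation of Kramers' expression. *J. Chem. Phys.*, 1986.
- M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.
- B. Tzen, T. Liang, M. Raginsky. Local optimality and generalization guarantees for the Langevin algorithm via empirical metastability. *COLT*, 2018.
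- Y. Wang, L. Zhu. An Eyring–Kramers formula for singular wells. arXiv:2611.14603, 2026.

## A Proofs of Lemmas 3 and 4

**Lemma 3(a).** Integrating (A.2) along rays gives $F(w)\ge\min F+\frac m4\|w\|^2-\frac b2$. Assumption (A.2) also places all critical points in $\mathsf B(0,\sqrt{b/m})$. The upper bound on $F$ then follows from (A.1).

If $\|\nabla F(w)\|\le\varepsilon_0$, follow the Newton flow $\dot w=-(\nabla^2F)^{-1}\nabla F$. Along it the gradient decays as $e^{-t}$. By (A.3), the flow converges to a critical point along a path of length at most $\|\nabla F(w)\|/m$.

For critical points $v\ne v'$, Taylor's theorem gives $0\ge m\|v-v'\|-\frac L2\|v-v'\|^2$. This proves the separation, and a packing argument bounds $|\mathcal C|$.

**Lemma 3(b).** The bounds on $A_s''$ follow from (2.2) and (3.1). Since $0\le\lambda\hat K_s(\lambda)\le K_s(0)$,
$$\omega_s^2\ge\lambda_s\ge\omega_s^2-K_s(0)\ge m/2.$$
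The function $F_s(0,\cdot)$ is minimized at $0$, and $|\partial_xF_s(0,y)|\le C\|y\|^2$. So (3.1) gives $|A_s'(0)|\le Cd/\beta$. Strong concavity then bounds $x_s$ and $A_s(x_s)-A_s(0)$. The minimizer of $F_s(x_s,\cdot)$ has norm at most $C|x_s|$, and (3.1) gives the last claim.

**Lemma 3(c).** The functions $F_v$ for a local minimum, and $F_s(0,\cdot)$ for a saddle, have Hessians between $\frac m2I$ and $2MI$. Compare their integrals with Gaussian integrals, and use part (b) and $\log\beta\le d_\beta$. This gives the estimate for $Z_v$.

For the second claim, write $\mu(F\ge t)\le e^{-(\beta-d)t}\int e^{-dF(w)}\,dw$. Then apply part (a), noting that $F^*\le\min F+C$. ∎

**Lemma 4.** Let $V_t=\exp(m\beta\|X_t\|^2/8)$. Up to time $\zeta$, its Itô drift is
$$V_t\Big(\frac{m\beta}4\langle X_t,\mathsf b_t\rangle+\frac{m\dim X}4+\frac{m^2\beta}{16}\|X_t\|^2\Big)\le\frac{m^2\beta}{16}(3u^2-\|X_t\|^2)V_t\le m\,e^{3m\beta u^2/8}.$$
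The last step uses $ze^{-z}\le1$. Stop at $T\wedge\zeta$ or when $\|X_t\|=2u$, whichever comes first. The expectation of $V$ at that time is at most $(1+mT)e^{3m\beta u^2/8}$. Markov's inequality at level $e^{m\beta u^2/2}$ gives the result. ∎

## B Proof of Lemma 7

Drive the processes $Y^y$, started from all points $y$, by one Brownian motion. Strong convexity gives $\|Y_t^y-Y_t^{y'}\|\le e^{-mt/2}\|y-y'\|$.

The Jacobian $D_t^y=\partial_yY_t^y$ solves $\dot D=-\nabla_y^2\Phi(0,Y_t^y)D$, so $\|D_t^y\|\le e^{-mt/2}$. By Duhamel's formula and the Lipschitz bound on the Hessian,
$$\|D_t^y-D_t^{y'}\|\le C_0\int_0^te^{-m(t-t')/2}e^{-mt'}\,dt'\;\|y-y'\|\le C_0e^{-mt/2}\|y-y'\|.$$

Hence $\nabla_y\mathbf Ef(Y_t^y)=\mathbf E[(D_t^y)^\top\nabla f(Y_t^y)]$ has norm at most $e^{-mt/2}\mathrm{Lip}(f)$. Its Lipschitz constant is at most $C_0e^{-mt/2}(\mathrm{Lip}(f)+\mathrm{Lip}(\nabla f))$.

The function $y\mapsto\mathbf Ef(Y_t^y)$ has $\nu$-mean zero, so the integral defining $G_\theta f$ converges even for $\theta=0$. Integrating the two bounds in $t$ gives the stated estimates. The resolvent equation holds weakly, and it shows that $\Delta G_\theta f$ is locally Lipschitz. Interior elliptic regularity then gives $G_\theta f\in C^2$. ∎

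## C Proof of Lemma 9

Under $\mathbf P^w$, define the martingale
$$S_t=\sqrt{\beta/2}\int_0^t\langle\nabla F(W_{t'})-\nabla F(W_{\underline{t'}}),dB_{t'}\rangle.$$
Its quadratic variation satisfies $\langle S\rangle_T\le\frac12\beta M^2\int_0^T\|W_t-W_{\underline t}\|^2dt$.

**(a)** By the moment bound (3.18), $\mathbf E\|W_t-W_{\underline t}\|^2\le C(\eta^2\beta^2+\eta)\le C\eta$. Girsanov's theorem gives
$$D(\mathbf P^w\|\mathbf Q^w)\le\tfrac12\mathbf E\langle S\rangle_T\le C\beta T\eta\le C\beta^{-2}.$$
Pinsker's inequality proves (a).

**(b)** Apply Lemma 4 to $W$, with $u$ a large constant. With probability $1-O(e^{-2C_1\beta})$, the path stays in a ball of radius $C$ until time $T$. By Jensen's inequality,
$$\mathbf E\exp\Big(\frac1{4\eta T}\int_0^T\|B_t-B_{\underline t}\|^2dt\Big)\le2^{d/2}.$$
So, also with probability $1-O(e^{-2C_1\beta})$, the integral in the exponent is at most $C\beta\eta T$. On these two events, $\langle S\rangle_T<C_2\beta^{-2}$ for some constant $C_2$.

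Let $\zeta$ be the first time that $\langle S\rangle$ reaches $C_2\beta^{-2}$. On the $\sigma$-field at time $\zeta\wedge T$,
$$\frac{d\mathbf Q^w}{d\mathbf P^w}=\exp\big(S_{\zeta\wedge T}-\tfrac12\langle S\rangle_{\zeta\wedge T}\big),$$
and this density has second moment at most $2$. The exponential martingale inequality gives
$$\mathbf P^w\big[|S_{\zeta\wedge T}|>C_3\beta^{-1/2}\big]\le2e^{-C_3^2\beta/(2C_2)}.$$

For large $C_3$, the event $\{\zeta\le T\}\cup\{|S_{\zeta\wedge T}|>C_3\beta^{-1/2}\}$ therefore has $\mathbf P^w$-probability $O(e^{-2C_1\beta})$. By Cauchy–Schwarz, it has $\mathbf Q^w$-probability $O(e^{-C_1\beta})$. Off this event, $\zeta>T$ and the density is $1+O(\beta^{-1/2})$. This proves (b). ∎
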